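\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\giro}{\texttt{Giro}}
\newcommand{\relay}{\texttt{Relay}}

\title{Alone in a Crowd: Randomized Exploration\\Without Knowing the Number of Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandit algorithms in which every arm independently draws a value from a distribution determined by its own rewards, and the highest value wins. Thompson sampling and \giro{} have this form, and their distributions depend on neither the number of arms $K$ nor the horizon $n$. We prove that no such algorithm is minimax optimal if its values concentrate at the usual rate. The best possible worst-case bound is $\frac12\sqrt{Kn\log K}$, and it is $\frac1{\sqrt2}\sqrt{Kn\log K}$ if logarithmic regret is also required. Both constants are sharp. Knowing the horizon does not remove the logarithm when the values are deterministic, but it does when they are random. We construct \relay, an algorithm of this form that uses neither $K$ nor the round number and has $O(\sqrt{Kn})$ regret simultaneously for all $K\le n^{1/4}$.
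\end{abstract}


\section{Introduction}
\label{sec:introduction}

In a \emph{multi-armed bandit} \citep{lai85}, an agent chooses one of $K$ arms in each of $n$ rounds and observes a random reward of that arm only. Its \emph{regret} is the expected reward that it loses relative to the best arm. For rewards in $[0,1]$ and $n\ge K$, the smallest possible worst-case regret is of order $\sqrt{Kn}$ \citep{auer02,audibert09}. An algorithm that attains this order is \emph{minimax optimal}.

\emph{General randomized exploration} \citep{kveton19giro} is a template that contains Thompson sampling \citep{thompson33}, bootstrapping, and perturbed-history exploration \citep{kveton19phe}. Each arm passes its past rewards to a \emph{sampler}, which returns a random value, and the agent pulls the arm with the highest value. The template is modular, since the sampler needs no information about the other arms. \citet{kveton19giro} bounded the regret of an arbitrary sampler by its tail probabilities. They then designed \giro, a bootstrap sampler with logarithmic regret, around two properties: its values \emph{concentrate}, and they are \emph{optimistic} often enough.

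How much can be gained by designing a better sampler? Thompson sampling with Gaussian priors has worst-case regret of order $\sqrt{Kn\log K}$ \citep{agrawal17}. The known samplers that remove the logarithm all take $K$ as an input \citep{jin21,jin22,jin23}. The known lower bounds assume a specific shape of the sampler's tail \citep{agrawal17,kim19}. They leave open whether another prior, another perturbation, or another design of pseudo rewards could be minimax optimal without $K$.

This paper has four results. First, we prove a $\sqrt{Kn\log K}$ lower bound for all samplers that concentrate and use only the rewards of the arm, with no assumption on the shape of their tails. Second, we show that its leading constant is sharp, both with and without the requirement of logarithmic regret. Third, we show that the same barrier holds for every deterministic sampler, even one that knows the horizon. Finally, we construct \relay, a randomized sampler that knows the horizon and is minimax optimal for all $K\le n^{1/4}$ at once. To our knowledge, it is the first sampler that is minimax optimal over a growing range of $K$ without being told $K$.


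\section{Setting}
\label{sec:setting}

There are $K\ge2$ arms. The $s$-th pull of arm $i$ gives reward $Y_{i,s}\in[0,1]$. All rewards are independent, and those of arm $i$ are identically distributed with mean $\mu_i$. The \emph{history} of arm $i$ after $s$ pulls is $\cH_{i,s}=(Y_{i,1},\dots,Y_{i,s})$ and its average is $\bar Y_{i,s}$. The average of a generic history $h$ is $\bar h$. We write $T_{i,t}$ for the number of pulls of arm $i$ in the first $t$ rounds. In the analysis, arm $1$ denotes an optimal arm, $\Delta_i=\mu_1-\mu_i$, and
\[
  R(n)=\sum_{i=1}^K\Delta_i\,\E[T_{i,n}]\,.
\]
For a given algorithm, $R^*(K,n)$ is the supremum of $R(n)$ over $K$-armed Bernoulli problems. Our lower bounds concern $R^*$, while our upper bounds hold for all rewards in $[0,1]$.

An algorithm has \emph{logarithmic regret} if there is a constant $C$ such that $R(n)\le CK\Delta_{\min}^{-1}\log n$ for all $K,n\ge2$ and all Bernoulli problems with $\Delta_{\min}=\min_{i>1}\Delta_i>0$. This is the guarantee that \citet{kveton19giro} proved for \giro.

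We use two standard maximal forms of Hoeffding's inequality. For $m\ge1$ and $y>0$,
\begin{equation}
  \PP\Big(\max_{s\le m}s(\mu_i-\bar Y_{i,s})\ge y\Big)\le e^{-2y^2/m}\,,\qquad
  \PP\Big(\sup_{s\ge m}(\mu_i-\bar Y_{i,s})\ge y\Big)\le e^{-2my^2}\,.
  \label{eq:hoeffding}
\end{equation}
The same bounds hold for deviations above the mean.


\section{General Randomized Exploration}
\label{sec:gre}

A \emph{sampler} $p$ maps each history to a distribution on $[-\infty,\infty]$. In round $t$, every arm $i$ draws a fresh value from $p(\cH_{i,T_{i,t-1}})$, independently of the other arms. The arm with the highest value is pulled, with ties broken by a fixed order of the arms. This is Algorithm 1 of \citet{kveton19giro} without context.

A sampler is \emph{oblivious} if the same map is used for all $K$ and $n$. It is \emph{horizon-aware} if the map may depend on $n$, but still not on $K$. In neither case does it see the round number or the label of the arm.

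\begin{definition}
\label{def:concentrated}
An oblivious sampler is \emph{concentrated} if for every $\eps>0$ there is $B$ such that, for all binary histories $h$ of length $s\ge B$, a draw $V\sim p(h)$ satisfies $\PP(|V-\bar h|>B/\sqrt s)\le\eps$.
\end{definition}

A strictly increasing transformation of all values does not change the algorithm, so it suffices to check the definition after one. \giro{} adds $a$ zeros and $a$ ones per observed reward and returns a bootstrap mean. After the map $v\mapsto(2a+1)v-a$, its value has mean $\bar h$ and variance at most $(2a+1)/(4s)$. Hence \giro{} is concentrated. So are Thompson sampling with any beta or Gaussian prior, and $V=\bar h+Z/\sqrt s$ for any fixed real random variable $Z$.

For a threshold $\tau$, let $Q_{i,s}(\tau)=p(\cH_{i,s})([\tau,\infty])$. Call a round \emph{$\tau$-low} if all of its values are below $\tau$. The next fact is the core of the analyses of \citet{agrawal13} and \citet{kveton19giro}.

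\begin{lemma}
\label{lem:low}
Conditioned on all reward sequences, the expected number of $\tau$-low rounds $t$ with $T_{i,t-1}=s$ is at most $1/Q_{i,s}(\tau)-1$.
\end{lemma}
\begin{proof}
Assume that $Q_{i,s}(\tau)>0$. Given the past, a round with $T_{i,t-1}=s$ is $\tau$-low with $1/Q_{i,s}(\tau)-1$ times the probability that arm $i$ is the only arm whose value reaches $\tau$. In the latter event arm $i$ is pulled, so it happens in at most one such round.
\end{proof}

\subsection{Source of the Logarithm}
\label{sec:source}

To have $O(\sqrt n)$ regret with two arms, an algorithm must pull an arm that looks worse by $\Delta$ about $\Delta^{-2}\log(n\Delta^2)$ times. If it treats each of $K-1$ such arms in this way, then at $\Delta\approx\sqrt{K\log K/n}$ it spends the whole horizon on them, and its regret is of order $\sqrt{Kn\log K}$.

This is only a heuristic, because the exploration of an arm can depend on the number of its competitors. When the leading arm draws a low value, a single competitor gets the resulting pull, whereas many competitors have to share it. Moreover, one pull can be decisive, since a sampler may be pessimistic at a few histories and optimistic at all others. Our lower bound has to exclude these effects, and \relay{} exploits them.


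\section{Passing the Baton}
\label{sec:relay}

In this section, we present a horizon-aware sampler in which the arm that is being pulled determines how its successor is chosen.

\subsection{Algorithm \relay}
\label{sec:algorithm}

\relay{} is given in \cref{alg:relay}. It returns a pair (level, score), and pairs are compared lexicographically. Formally, the value is $\text{level}+\frac14\arctan(\text{score})$. The pulls of an arm are divided into \emph{blocks} of length $\ell$, and every $32$nd block of the arm is \emph{open}. The parameters are
\[
  b=\lceil n^{7/20}\rceil\,,\qquad \ell=4b\,,\qquad
  g_j=\min\{b,\lceil n/(j\ell)\rceil\}\,,\qquad j_0=4096\,,\qquad c=256\,.
\]
The \emph{index} of a history $h$ of length $s$ is $U(h)=\bar h+c/\sqrt s$ if $s\ge j_0\ell$, and $U(h)=\infty$ otherwise.

\begin{algorithm}[t]
\caption{\relay{} sampler.}
\label{alg:relay}
\begin{algorithmic}[1]
\State \textbf{Inputs:} Horizon $n$, history $h$ of length $s$
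\State $j\gets\lfloor s/\ell\rfloor$, \ $r\gets s-j\ell$
\If{$r=0$} \Comment{Waiting between blocks}
  \State Draw $X\sim\mathrm{Exp}(1)$
  \If{$X<s/(8n)$}
    \State \Return $(2,-X/s)$ \Comment{Claim}
  \Else
    \State \Return $(0,U(h))$ \Comment{Index}
  \EndIf
\ElsIf{$32$ divides $j+1$ and $r\ge\ell-g_{j+1}$} \Comment{Handover}
  \State \Return $(4,0)$ or $(1,0)$, each with probability $1/2$
\Else \Comment{Working}
  \State \Return $(3,0)$
\EndIf
\end{algorithmic}
\end{algorithm}

\subsection{Informal Justification}
\label{sec:informal}

\relay{} imitates the following rule. With a small constant probability $\theta$, \emph{replay} a uniformly random past action. Otherwise, pull the arm with the highest index. The bonus in the index has no logarithm, so it costs only $O(\sqrt{Kn})$, but it often fails to protect the optimal arm. Replay repairs this, because the number of pulls of a neglected arm keeps growing like $t^\theta$. Replay also repeats past mistakes, and multiplies the regret from round $t$ by about $(n/t)^\theta$. For $\theta<1/2$, this changes $\sqrt{Kn}$ by a constant factor.

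The rule does not use $K$. But it needs a coin that all arms share, and it needs the round number to normalize the replay probabilities. \relay{} obtains both from the competition among the arms. Claims form an exponential race, whose winner is chosen in proportion to its number of pulls. Claims are rare, so the successor of an ordinary block is usually chosen by its index. An open block ends with a handover, which shuts out the indices for many rounds and so gives the race time to produce a winner. The winner then works at level $3$, which shuts out further claims, while the previous arm finishes through its draws at level $4$. Thus a handover admits at most one arm, however many are waiting.


\section{Analysis}
\label{sec:analysis}

\cref{sec:oblivious} treats oblivious samplers and \cref{sec:aware} treats horizon-aware samplers. We compare the results in \cref{sec:discussion}.

\subsection{Oblivious Samplers}
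\label{sec:oblivious}

\begin{theorem}
\label{thm:lower}
Let $p$ be an oblivious concentrated sampler. Suppose that for some constant $C$,
\begin{equation}
  R^*(k,t)\le C\sqrt{kt}\,\log^C(ek)\qquad\text{for all }k\ge2,\ t\ge1\,.
  \label{eq:near}
\end{equation}
Then for every $\kappa<1/2$ there is $K_0$ such that
\[
  R^*(K,n)\ge\kappa\sqrt{Kn\log K}\qquad\text{whenever }K\ge K_0\text{ and }K\log^2K\le n\le K^{\log K}\,.
\]
If $p$ also has logarithmic regret, the same holds for every $\kappa<1/\sqrt2$.
\end{theorem}
\begin{proof}
See \cref{app:lower}. We sketch the argument below.
\end{proof}

Condition \eqref{eq:near} only excludes samplers that already fail to have $O(\sqrt{Kn\log K})$ regret.

The proof derives optimism from low regret. In an auxiliary problem, we surround a suboptimal arm by polylogarithmically many better arms. The regret guarantee forces the better arms to be sampled early, and then they almost never draw low values together. The same guarantee forces the suboptimal arm to be sampled late, which it can now achieve only through its own upper tail. The tail is a property of the sampler, so it carries over to the $K$-armed problem. There, almost all suboptimal arms use it.

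The next theorem shows that neither constant can be increased.

\begin{theorem}
\label{thm:upper}
Let $p(h)=\mathcal N(\bar h,v/s)$ for histories of length $s\ge1$, and let unpulled arms have value $\infty$. For any $v>1/8$ and $\eps>0$, there is $C$ such that
\[
  R(n)\le(1+\eps)\sqrt{2vKn\log K}+C\sqrt{Kn}
\]
for all $K\ge2$, $n\ge1$, and rewards in $[0,1]$. If $v>1/4$, this sampler also has logarithmic regret.
\end{theorem}
\begin{proof}
See \cref{app:upper}. The proof bounds a fractional moment of $\sum_s(1/Q_{1,s}(\tau)-1)$, whose expectation can be infinite when $v<1/4$.
\end{proof}

\subsection{Horizon-Aware Samplers}
\label{sec:aware}

A sampler is \emph{deterministic} if every $p(h)$ is a point mass. For such samplers, the barrier needs no concentration and survives the knowledge of $n$.

\begin{theorem}
\label{thm:deterministic}
Let $p$ be a deterministic horizon-aware sampler with $R^*(2,n)=O(\sqrt n)$. Then for every $\kappa<1/2$ there is $K_0$ such that $R^*(K,n)\ge\kappa\sqrt{Kn\log K}$ whenever $K\ge K_0$ and $n\ge K\log^2K$.
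\end{theorem}
\begin{proof}
See \cref{app:deterministic}.
\end{proof}

Randomization removes the barrier.

\begin{theorem}
\label{thm:relay}
There is a universal constant $C$ such that \relay{} satisfies $R(n)\le C\sqrt{Kn}$ for all $n$, all $2\le K\le n^{1/4}$, and all rewards in $[0,1]$.
\end{theorem}
\begin{proof}
See \cref{app:relay}. We first reduce \relay{} to a process on blocks. We then bound how much claims amplify past regret, and how long the optimal arm can be underestimated.
\end{proof}

\subsection{Discussion}
\label{sec:discussion}

Consider guarantees of the form $R(n)\le\kappa\sqrt{Kn\log K}+O(\sqrt{Kn})$ for all $K$ and $n$. By \cref{thm:lower,thm:upper}, the infimum of $\kappa$ over oblivious concentrated samplers is exactly $1/2$. Over those with logarithmic regret, it is exactly $1/\sqrt2$. Therefore, no redesign of the pseudo rewards of \giro{} that keeps it oblivious and concentrated can make it minimax optimal. The same holds for the prior of Thompson sampling. The constant $1/\sqrt2$ corresponds to $v=1/4$, the natural posterior variance for rewards in $[0,1]$, and the constant $1/2$ corresponds to half of that variance.

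\cref{thm:deterministic,thm:relay} separate random from deterministic samplers with identical inputs. For example, at $n=K^4$, \relay{} is minimax optimal with both $2$ and $K$ arms, and no deterministic sampler is.

The results have limitations. \relay{} departs from the hypotheses of \cref{thm:lower} in two ways, as it uses the horizon and its values do not concentrate. We do not know whether either departure suffices alone. \cref{thm:relay} does not cover $K>n^{1/4}$. Finally, the constants of \relay{} are large. It shows what the template can do, and we do not propose it as a practical method.


\section{Related Work}
\label{sec:related}

\citet{kveton19giro} introduced the template in \cref{sec:gre}, and bounded its regret by extending the analysis of \citet{agrawal13}. \citet{baudry23} gave general sufficient conditions for the logarithmic regret of randomized algorithms, and \citet{wan23} proved an $O(\sqrt{Kn\log n})$ bound for a multiplier bootstrap. These works prove upper bounds and do not identify the limits of the template.

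The closest lower bounds are those of \citet{agrawal17} and \citet{kim19}. The former is $\Omega(\sqrt{Kn\log K})$ for Thompson sampling with Gaussian priors. The latter is $\Omega(\sqrt{Kn}(\log K)^{1/q})$ for values $\bar h+Z/\sqrt s$, when the tail of $Z$ is bounded below by a multiple of $\exp(-Cz^q)$. Both assume a lower bound on the tail. \cref{thm:lower} deduces one from the regret, allows an arbitrary dependence on the history, and has a sharp constant. Its change of measure is that of \citet{lai85}.

\citet{gore26} studied the limits of algorithms with local indices. They ruled out polylogarithmic regret for a class of them by embedding a two-armed run in a three-armed run. The proof of \cref{thm:deterministic} uses the same embedding idea. The embedding fails when all values are redrawn in every round, which is why \cref{thm:lower} needs a different argument.

Known minimax optimal index algorithms use information beyond the history of the arm and the horizon. MOSS \citep{audibert09} and MOTS \citep{jin21} use $K$ and $n$. The samplers of \citet{jin22,jin23} randomize with probability of order $1/K$. \citet{lattimore15} avoided $K$ by using both the horizon and the round number. Sharing one random variable among all arms, which \relay{} has to simulate, was proposed by \citet{vaswani20}. Replay is a P\'olya urn, and our split of the regret into overestimation and underestimation follows the analysis of MOSS.


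\section{Conclusions}
\label{sec:conclusions}

We determine the best worst-case regret of general randomized exploration, including the leading constant, when the sampler concentrates and sees only the rewards of its arm. It exceeds the minimax regret by a factor of order $\sqrt{\log K}$. We also show that this factor can be removed without knowing $K$ if the sampler knows the horizon, and that randomization is necessary for this.

Two questions remain open. The first is whether an oblivious sampler that does not concentrate can be minimax optimal. The second is whether a horizon-aware sampler can be minimax optimal for all $K\le n$.


\appendix

\section{Proof of \cref{thm:lower}}
\label{app:lower}

Let $\gamma=1$ if $p$ has logarithmic regret, and $\gamma=1/2$ otherwise. Fix $0<\kappa<\kappa_1<\sqrt{\gamma/2}$ and $\eps>0$ such that
\begin{equation}
  2(1+3\eps)^6\kappa_1^2<\gamma\,.
  \label{eq:eps}
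\end{equation}
Suppose that $R^*(K,n)<\kappa\sqrt{Kn\log K}$ along a sequence with $K\to\infty$ and $K\log^2K\le n\le K^{\log K}$. All limits below are along this sequence. Put
\[
  L=\log K\,,\qquad \Delta=\kappa_1\sqrt{KL/n}\,,\qquad \eta=(1-\kappa/\kappa_1)/4\,,\qquad \tau=1/2+(1+\eps)\Delta\,,
\]
\[
  s_1=\lceil L^{-1/10}\Delta^{-2}\rceil\,,\qquad s_2=\lceil L^{1/10}\Delta^{-2}\rceil\,,\qquad s_3=\lceil(1+\eps)n/K\rceil\,.
\]
Then $\Delta\le L^{-1/2}$ and $R^*(K,n)<(1-4\eta)n\Delta$. Consider the Bernoulli problem with $\mu_1=1/2+\Delta$ and $\mu_i=1/2$ for $i>1$. The regret bound gives $\E[T_{1,n}]\ge4\eta n$, and so
\begin{equation}
  \PP(T_{1,n}\ge3\eta n)\ge\eta\,.
  \label{eq:leader}
\end{equation}

\subsubsection*{There Are Many Low Rounds}

Since $s_2\Delta^2\to\infty$, \eqref{eq:hoeffding} shows that with probability $1-o(1)$ we have $\bar Y_{1,s}\le\mu_1+\eps\Delta/2$ for all $s\ge s_2$. At any such history, \cref{def:concentrated} shows that the value of arm $1$ reaches $\tau$ with probability $o(1)$, uniformly. Hence the expected number of rounds in which arm $1$ is pulled with a value of at least $\tau$ is at most $s_2+o(n)=o(n)$. All other pulls of arm $1$ occur in $\tau$-low rounds. Let $F$ be the event that at least $\eta n$ rounds in $(\lceil\eta n\rceil,n]$ are $\tau$-low. By \eqref{eq:leader}, $\PP(F)\ge\eta-o(1)$.

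\subsubsection*{Almost All Suboptimal Arms Use Them}

Fix $i>1$. Apply \cref{lem:change} below with $x=L^{1/20}\Delta$, $d=x/2$, $s=s_1$, and $t=\lceil\eta n\rceil$. Here $sx^2=O(1)$ and $R'(t)\le R^*(K,n)\le n\Delta$, so $R'(t)/(dt)=O(L^{-1/20})$. Therefore,
\begin{equation}
  \PP(T_{i,\lceil\eta n\rceil}\le s_1)\to0\,.
  \label{eq:start}
\end{equation}
Next apply \cref{lem:optimism} below twice, with
\[
  (s,s',D)=(s_1,s_2,L^{1/10}\Delta)\qquad\text{and}\qquad(s,s',D)=(s_2,s_3,(1+\eps)\Delta)\,.
\]
Its conditions hold for large $K$, as $s'D^2=O(L^{3/10})$ in the first case and $s'D^2=(1+o(1))(1+\eps)^3\kappa_1^2L$ in the second. In both cases $1/2+D\ge\tau$, and $Q_{i,j}$ is nonincreasing in the threshold. So with probability $1-o(1)$,
\[
  \sum_{j=s_1}^{s_3-1}1/Q_{i,j}(\tau)\le2n/L\,.
\]
Let $N_i$ be the number of $\tau$-low rounds $t$ with $s_1\le T_{i,t-1}<s_3$. \cref{lem:low} and the conditional Markov inequality give $\PP(N_i\ge\eta n)\to0$.

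Call arm $i>1$ \emph{exceptional} if $N_i\ge\eta n$ or $T_{i,\lceil\eta n\rceil}\le s_1$. The bounds above are uniform in $i$. Hence, by Markov's inequality, only $o(K)$ arms are exceptional with probability $1-o(1)$. On $F$, every other suboptimal arm has $T_{i,n}\ge s_3$. Thus, with positive probability, the total number of pulls is at least $(1-o(1))Ks_3>n$. This contradiction proves the theorem. It remains to prove the two lemmas.

\begin{lemma}
\label{lem:optimism}
Let $\Delta\le D=o(1)$, and let $s\le s'$ be integers with $sD^2\ge L^{1/10}$ and $s'D^2\le(1+3\eps)^3\kappa_1^2L$. For a Bernoulli arm $i$ with mean $1/2$, let $W=\sum_{j=s}^{s'-1}1/Q_{i,j}(1/2+D)$. Then $\PP(W>n/L)\to0$.
\end{lemma}

\begin{proof}
The sampler is oblivious, so the law of $W$ does not depend on the problem that contains the arm. We choose this problem as follows. Let $\delta=\eps D$ and $k=\lceil8L^2\rceil$. There are $k$ \emph{probes} with mean $1/2$ and $k$ \emph{blockers} with mean $1/2+D+2\delta$. Put
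\[
  m=\lceil D^{-2}\log\log L\rceil\,,\qquad t_0=\lceil kL^{1/10}D^{-2}\rceil\,,\qquad t_1=\lceil n/L^2\rceil\,.
\]
By \eqref{eq:near},
\begin{equation}
  R^*(2k,t_0)\le L^{1/20+o(1)}\,k/D\,.
  \label{eq:early}
\end{equation}
We show that three events have probability $1-o(1)$.

\emph{(a) No round in $(t_0,n]$ is $(1/2+D)$-low.} Apply \cref{lem:change} to a blocker, with $x=d=D$, $m$ pulls, and $t_0$ rounds. The exponential factor is $L^{o(1)}$, and $R'(t_0)/(Dt_0)\le L^{-1/20+o(1)}$ by \eqref{eq:early}. So the blocker has more than $m$ pulls by round $t_0$ with probability $1-o(1)$.

Call a blocker \emph{ready} if it has at least $m$ pulls and its average reward is at least $1/2+D+\delta$. Since $m\delta^2\to\infty$, \eqref{eq:hoeffding} shows that each blocker is ready in all rounds after $t_0$ with probability $1-o(1)$. By Markov's inequality, at least $k/2$ blockers have this property with probability $1-o(1)$. For large $K$, \cref{def:concentrated} shows that the value of a ready blocker reaches $1/2+D$ with probability at least $1/2$. The values are independent given the past. So the probability that some round $t\le n$ is low while $k/2$ blockers are ready is at most $n2^{-k/2}\le e^{L^2}2^{-4L^2}\to0$.

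\emph{(b) A fixed probe $i$ has $T_{i,t_0}<s$.} Every probe has a gap of at least $D$. By \eqref{eq:early}, some probe $i$ has $\E[T_{i,t_0}]\le L^{1/20+o(1)}D^{-2}=o(s)$. We fix this probe and apply Markov's inequality.

\emph{(c) The same probe has $T_{i,t_1}>s'$.} Apply \cref{lem:change} with $x=(1+3\eps)D$ and $d=\delta$. Note that $t_1\ge2s'$ for large $K$ and $\delta^2t_1\ge K^{1-o(1)}$. Condition \eqref{eq:near} gives $R'(t_1)/(\delta t_1)\le K^{-1/2+o(1)}$. Logarithmic regret gives $R'(t_1)/(\delta t_1)=O(k\log n/(\delta^2t_1))\le K^{-1+o(1)}$. In either case the ratio is at most $K^{-\gamma+o(1)}$. The exponential factor is at most $K^{2(1+3\eps)^6\kappa_1^2}$, so the product tends to zero by \eqref{eq:eps}.

We may generate the values of probe $i$ in advance. For each $j$, draw an i.i.d.\ sequence from $p(\cH_{i,j})$, and use it in the successive rounds that begin with $j$ pulls of the probe. Let $G_j$ be the position of the first entry that reaches $1/2+D$. Under (a)--(c), the probe passes through all counts $j\in[s,s')$ in rounds $(t_0,t_1]$, and it leaves each of them with a value of at least $1/2+D$. Hence $\Sigma=\sum_{j=s}^{s'-1}G_j\le t_1$ with probability $1-o(1)$.

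Given the rewards, the $G_j$ are independent and geometric with parameters $q_j=Q_{i,j}(1/2+D)$. Thus
\[
  \PP(\Sigma\le t_1\mid\text{rewards})
  \le e\,\E[e^{-\Sigma/t_1}\mid\text{rewards}]
  =e\prod_j\frac{q_j}{q_j+e^{1/t_1}-1}
  \le e\prod_j\Big(1+\frac1{q_jt_1}\Big)^{-1}
  \le\frac{et_1}{W}\,,
\]
where all terms are zero if some $q_j=0$. So $\PP(W>n/L)\le\PP(\Sigma>t_1)+et_1L/n\to0$.
\end{proof}

\begin{lemma}
\label{lem:change}
Consider a sequence of Bernoulli problems in which arm $i$ has mean $1/2+o(1)$. Suppose that raising this mean by $x=o(1)$ makes arm $i$ better than every other arm by at least $d>0$. Let $R'(t)$ be the regret in the modified problem. If $t\ge2s$ and
\[
  e^{2(1+\eps)sx^2}\,\frac{R'(t)}{dt}\to0\,,
\]
then $\PP(T_{i,t}\le s)\to0$ in the original problem.
\end{lemma}

\begin{proof}
Let $A=\{T_{i,t}\le s\}$. In the modified problem, $\PP'(A)\le2R'(t)/(dt)$. Among the rewards of arm $i$, the event $A$ depends only on the first $s$. Let $\Lambda$ be their log-likelihood ratio between the original and modified problems. Then for every $\lambda$,
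\[
  \PP(A)\le\PP(\Lambda>\lambda)+e^\lambda\,\PP'(A)\,.
\]
Take $\lambda=2(1+\eps)sx^2+\omega$, where $\omega\to\infty$ slowly enough that the second term tends to zero. In the original problem, $\Lambda$ has mean $(2+o(1))sx^2$ and variance $O(sx^2)$. By Chebyshev's inequality, the first term is at most $O(sx^2)/(\eps sx^2+\omega)^2=O(1/\omega)$.
\end{proof}


\section{Proof of \cref{thm:upper}}
\label{app:upper}

In this proof, $\eps\in(0,1/2)$ and $C$ denotes constants that depend only on $v$ and $\eps$. Let $M_t$ be the highest value in round $t$. A pull of a suboptimal arm $i$ is \emph{high} if $M_t\ge\mu_1-\eps\Delta_i$, and \emph{low} otherwise.

\subsubsection*{Low Pulls}

Choose $\rho\in(1/2,1]$ and $q>1$ with $q\rho<4v$, taking $\rho=1$ if $v>1/4$. Let $\Phi$ be the standard normal distribution function and $G=\Phi/(1-\Phi)$. For $x>0$ and $s\ge1$,
\[
  \frac1{Q_{1,s}(\mu_1-x)}-1=G\bigg(\frac{\sqrt s(\mu_1-\bar Y_{1,s})-x\sqrt s}{\sqrt v}\bigg)\,.
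\]
Let $W(x)$ be the sum of these terms over $s\ge1$. The term for $s=0$ is zero.

The derivative $(\log G)'=\Phi'/(\Phi(1-\Phi))$ is even. On $[0,\infty)$, it is at least the normal hazard rate, which is at least $\sqrt{2/\pi}>1/2$. Hence $G(y-z)\le e^{-z/2}G(y)$ for $z\ge0$. The standard lower bound on the normal tail also gives $G(y)\le C(1+y)e^{y^2/2}$ for $y\ge0$.

For $j\ge0$, let $Z_j$ be the maximum of zero and the num
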